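\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Int}{int}

\title{Billiard Dynamics in the Mean-Field Game of\\ Networks Security with Tied Behaviours}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the mean-field game of Katsikas and Kolokoltsov, agents are moved along a hierarchy by a principal and by their peers, and pay a fee to change behaviour. We study the case where the mean rewards of all behaviours agree up to the order of the weak binary interaction. We assume that every cycle of switches is costly, and that any two behaviours either face the same pressure or interact reciprocally. Let the interaction tend to zero, with a discount rate of at most the same order. Then, on horizons of the order of the inverse interaction, equilibria with bounded terminal payoffs converge along subsequences to generalized trajectories of a billiard. The payoff vector is the ball, the fees are the walls, and the population sets the velocity. Conversely, every trajectory that has finitely many transversal collisions, avoids corners and keeps all behaviours present is a limit of exact equilibria. Both results allow arbitrarily fast execution of decisions. The billiard in every Euclidean simplex occurs in this way. We also give a game with three behaviours that has a non-constant periodic equilibrium, and hence no turnpike, for every sufficiently weak interaction and proportional discount rate.
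\end{abstract}

\section{Introduction}

An authority that fights corruption, or a firm that protects a computer network, needs to know whether the population it faces will settle down. If it does, a stationary solution predicts the level of bribery or infection over most of a long planning period. This is the turnpike property. If it does not, one needs another description of what rational agents do.

Mean-field game (MFG) models of these situations were proposed by Kolokoltsov and Bensoussan (2016) and by Kolokoltsov and Malafeyev (2017, 2018). The last paper singles out the link between stationary and time-dependent solutions as a key question, and studies it away from bifurcation points. Katsikas and Kolokoltsov (2018) extended these models to a network of hierarchical levels and behaviours. Their model has a pressure component, through which a principal promotes and demotes agents, an evolutionary component, through which peers do the same, and a mean-field component, through which each agent chooses a behaviour. They work with fast execution of decisions, weak binary interaction $\delta_{int}$ and small discount rate $\delta_{dis}$.

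Their analysis assumes that one behaviour has the strictly largest mean reward. The interaction then drops out of their leading-order answer, and so does the ratio $\delta_{dis}/\delta_{int}$. Here we consider the critical window, where the mean rewards differ by $O(\delta_{int})$. In this window the peers decide which behaviour pays. It contains, for instance, every model in which the principal cannot tell the behaviours apart and their rewards are equal.

We find that the equilibria in this window form a billiard. The table is the polytope of payoff vectors at which no agent gains by switching. On the time scale $1/\delta_{int}$ the payoff vector crosses the table in a straight line, with a velocity set by the shares of the behaviours. At a wall, a positive mass of agents switches at once, and this mass is exactly what reverses the normal velocity. Discounting leaves the path unchanged and speeds the ball up exponentially. Theorem~\ref{t1} shows that all limits of equilibria obey these laws, in a generalized form that allows corners and extinct behaviours. It needs a bounded ratio $\delta_{dis}/\delta_{int}$, bounded terminal payoffs and costly cycles of switches. The reflection law also needs any two behaviours to face the same pressure or to interact reciprocally.

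Under the same assumptions, Theorem~\ref{t2} gives the converse for regular trajectories, that is, those with finitely many transversal collisions, no corners and no extinct behaviour. Each of them is a limit of exact equilibria with prescribed initial and terminal data. Indifferent agents are allowed to randomize. Two consequences follow. When $\delta_{dis}\ll\delta_{int}$, the billiard in any Euclidean simplex occurs, and three behaviours suffice for sequences of equilibria whose shares equidistribute on an ellipse (Theorem~\ref{t3}). When $\delta_{dis}$ is proportional to $\delta_{int}$, an explicit game has periodic equilibria for each fixed small $\delta_{int}$ (Theorem~\ref{t4}).

Turnpike theorems are known for monotone and mildly non-monotone games, see, e.g., Cardaliaguet et al.\ (2012), Gomes et al.\ (2013) and Cirant and Porretta (2021). For other non-monotone models, oscillating, periodic and heteroclinic equilibria have been found, see Cirant (2019), Dai Pra et al.\ (2019), Masoero (2019) and Cesaroni and Cirant (2021). These works construct particular solutions or analyse a planar system. Existence and uniqueness for games with impulse controls were studied by Bertucci (2020). We know of no earlier identification of MFG equilibria with billiard trajectories.

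In evolutionary game theory, the closest models are the perfect foresight dynamics of Krugman (1991) and Matsui and Matsuyama (1995). Their Hamiltonian structure in potential games was used by Hofbauer and Sorger (1999), and our energy identity adapts that idea. Piecewise linear Hamiltonian flows also arise from fictitious play, see Ostrovski and van Strien (2011). Deriving an elastic bounce from conservation of energy in a penalized problem is classical in mechanics, see Buttazzo and Percivale (1983) and Benci and Giannoni (1989). Our system is forward-backward, has discontinuous controls and need not be Hamiltonian. We obtain the converse by a degree argument in which the walls are made to recede.

Section~\ref{s2} recalls the model. Section~\ref{s3} obtains the table from the stationary problem. Section~\ref{s4} proves that equilibria converge to billiard trajectories, and Section~\ref{s5} proves the converse. Section~\ref{s6} draws the consequences for turnpikes, and Section~\ref{s7} discusses the scope of the results.

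\section{Formal Model}\label{s2}

An agent has a level $i\in H=\{1,\dots,n\}$ and a behaviour $j\in B=\{1,\dots,m\}$, where $n,m\ge2$. The population is a probability vector $x=(x_{ij})$. Write $\delta=\delta_{int}$. An agent at $(i,j)$ is moved to $(i\pm1,j)$ at the rate $q^\pm_{ij}+\delta\sum_kq^{\pm k}_{ij}x_{ik}$. Rates that would lead out of $H$ vanish. The other pressure rates $q^\pm_{ij}$ are positive, and the interaction rates $q^{\pm k}_{ij}$ are non-negative. The generator of these moves is $Q+\delta E(x)$, where
\begin{align*}
(Qg)_{ij}&=q^+_{ij}(g_{i+1,j}-g_{ij})+q^-_{ij}(g_{i-1,j}-g_{ij}),\\
(E(x)g)_{ij}&=\sum_kx_{ik}\bigl(q^{+k}_{ij}(g_{i+1,j}-g_{ij})+q^{-k}_{ij}(g_{i-1,j}-g_{ij})\bigr).
\end{align*}

A decision at $(i,j)$ is a probability vector $(u_{ijk})_{k\in B}$. It produces a switch to $(i,k)$, $k\neq j$, at the rate $\lambda u_{ijk}$. With the fluxes $J_{ijk}=\lambda x_{ij}u_{ijk}$, the kinetic equation is
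\begin{equation}\label{kin}
\dot x=(Q+\delta E(x))^{\top}x+J,\qquad J_{ij}=\sum_{k\ne j}(J_{ikj}-J_{ijk}).
\end{equation}

The agent earns $w_{ij}$ per unit of time, pays the fine $f^H_i$ when demoted from level $i$, and pays the fee $f^B_{jk}$ for a switch from $j$ to $k$. Put $f^B_{jj}=0$ and $\tilde w_{ij}=w_{ij}-q^-_{ij}f^H_i$. The Hamilton--Jacobi--Bellman equation is
\begin{multline}\label{hjb}
\dot g_{ij}+\bigl((Q+\delta E(x))g\bigr)_{ij}+\tilde w_{ij}-\delta f^H_i\sum_kq^{-k}_{ij}x_{ik}\\
+\lambda\max_{k\in B}(g_{ik}-g_{ij}-f^B_{jk})=\delta_{dis}\,g_{ij}.
\end{multline}
An \emph{equilibrium} is a Lipschitz pair $(x,g)$ and a measurable $u$ such that, for almost every $t$, equations \eqref{kin} and \eqref{hjb} hold and each $(u_{ijk})_k$ is carried by the maximizers in \eqref{hjb}. This is the consistency problem of Katsikas and Kolokoltsov (2018), except that ties may be broken at random.

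All limits below are taken in the regime
\begin{equation}\label{reg}
\delta\to0,\qquad \kappa_\delta:=\delta_{dis}/\delta\to\kappa\in[0,\infty),\qquad\lambda\ge1 .
\end{equation}
The rate $\lambda$ may depend on $\delta$ in any way, so fast execution is included. So are their regimes ID$_2$, where $\delta_{dis}=\delta$, and ID$_3$, where $\delta_{dis}=\delta^2$.

We write $|\cdot|$ for the maximum norm and $\Sigma$ for the probability simplex in $\R^B$. A vector in $\R^B$ is also regarded as a function on $H\times B$ that does not depend on the level.

\section{Stationary Problem}\label{s3}

Let $(\pi_{ij})_{i\in H}$ be the invariant distribution of the pressure chain with behaviour $j$. It is uniform under the detailed balance condition $q^+_{ij}=q^-_{i+1,j}$, which we do not need. For $g\in\R^{H\times B}$ and $y\in\R^B$ put
\[
\bar g_j=\sum_i\pi_{ij}g_{ij},\qquad g^\perp=g-\bar g,\qquad(\pi y)_{ij}=\pi_{ij}y_j .
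\]

\begin{assumption}\label{a1}
The rewards have the form $\tilde w=w^0+\delta v$, where $w^0$ and $v$ are fixed and $\bar w^0_j$ does not depend on $j$.
\end{assumption}

Subtracting a constant from all rewards changes $g$ only by a function of time, so we take $\bar w^0=0$. There is then a unique $h$ with $Qh+w^0=0$ and $\bar h=0$. Define the effective fees, and the polyhedron they cut out, by
\begin{gather*}
\varphi_{ijk}=f^B_{jk}+h_{ij}-h_{ik},\qquad\varphi_{jk}=\min_i\varphi_{ijk},\\
K=\{G\in\R^B:\ G_k-G_j\le\varphi_{jk}\text{ for all }j\ne k\}.
\end{gather*}
Modulo constant vectors, $K$ is a bounded polytope. Its \emph{walls} are the sets
\[
W_{jk}=\{G\in K:\ip{\alpha_{jk}}{G}=\varphi_{jk}\},\qquad\alpha_{jk}=e_k-e_j,\quad j\neq k.
\]

Without interaction, discounting and switching, the stationary equations read $Q^\top x=0$ and $Qg+w^0=0$. They give $x=\pi y$ and $g=h+G$ with $G\in\R^B$. Not switching is optimal everywhere exactly when $G\in K$. Hence:

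\begin{proposition}
Let Assumption~\ref{a1} hold and $\delta=\delta_{dis}=0$. The stationary equilibria with $u_{ijj}=1$ for all $(i,j)$ are the pairs $x=\pi y$, $g=h+G$ with $y\in\Sigma$ and $G\in K$.
\end{proposition}

\begin{assumption}\label{a2}
The set $K$ has an interior point $G^\circ$. Equivalently, the sum of the $\varphi_{jk}$ along every cycle of behaviours is positive.
\end{assumption}

A weak interaction makes the equilibrium drift through this family. Substituting $g=h+\gamma$ in \eqref{hjb} leaves the running reward $\delta F(x)$, where
\begin{gather*}
F_{ij}(x)=v_{ij}-\kappa_\delta h_{ij}+\sum_ka^i_{jk}x_{ik},\\
a^i_{jk}=q^{+k}_{ij}(h_{i+1,j}-h_{ij})+q^{-k}_{ij}(h_{i-1,j}-h_{ij}-f^H_i).
\end{gather*}
Averaging $F(\pi y)$ over the levels gives a matrix game on $B$, with payoffs
\[
\bar F(y)=\bar v+Ay,\qquad A_{jk}=\sum_i\pi_{ij}\pi_{ik}a^i_{jk}.
\]

\begin{assumption}\label{a3}
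For each pair $j\ne k$, either $q^\pm_{ij}=q^\pm_{ik}$ for all $i$, or $a^i_{jk}=a^i_{kj}$ for all $i$.
\end{assumption}

If the principal's pressure does not depend on behaviour, this holds for all interaction rates. If the second alternative holds for every pair, we call the game \emph{reciprocal}. Then $A$ is symmetric, and $\bar F$ is the gradient of $\Phi(y)=\ip{\bar v}{y}+\frac12\ip{y}{Ay}$. Assumptions~\ref{a1}--\ref{a3} are in force from now on.

\section{Time-dependent Problem}\label{s4}

We first describe the limit dynamics. A prime denotes the derivative in the slow time $\tau=\delta t$. Consider a Lipschitz path $G:[0,S)\to K$ and a path in $\Sigma$ of the form
\begin{equation}\label{y}
y(\tau)=y^0+\sum_{j\ne k}\mu_{jk}([0,\tau])\,\alpha_{jk},
\end{equation}
where the $\mu_{jk}$ are finite non-negative measures. Put $V=\kappa G-\bar F(y)$. We call $(G,y)$ a \emph{generalized trajectory} if the following hold.
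\begin{itemize}
\item[(B1)] The measure $\mu_{jk}$ is carried by the times at which $G\in W_{jk}$.
\item[(B2)] Almost everywhere $G_j'\le V_j$, with equality where $y_j>0$ and where $G\notin\bigcup_kW_{jk}$.
\item[(B3)] If $y$ jumps at $\tau>0$ and $G(\tau)$ lies on exactly one wall $W_{jk}$, then $\ip{\alpha_{jk}}{V(\tau+)}=-\ip{\alpha_{jk}}{V(\tau-)}$.
\end{itemize}

A trajectory on $[0,S]$ is \emph{regular} if all the $y_j$ stay positive and $G$ meets $\partial K$ at finitely many times $\tau\in(0,S)$ only, each time on exactly one wall $W_{jk}$ and with $\ip{\alpha_{jk}}{V(\tau-)}>0$.

A regular trajectory is an ordinary billiard path. Between collisions $y$ is constant, $G'=V$ and $G''=\kappa G'$. So $G$ moves on a straight line, with speed proportional to $e^{\kappa\tau}$. At a collision $y$ must jump, since otherwise $G$ would leave $K$. Write $\alpha=\alpha_{jk}$. A jump $\mu\alpha$ changes $V$ by $-\mu A\alpha$, so (B3) forces $\ip{\alpha}{A\alpha}>0$ and
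\begin{equation}\label{mass}
\mu=\frac{2\ip{\alpha}{V(\tau-)}}{\ip{\alpha}{A\alpha}} .
\end{equation}
Thus the velocity is transformed by the linear part of the affine reflection
\[
\rho_{jk}(G)=G-2\,\frac{\ip{\alpha}{G}-\varphi_{jk}}{\ip{\alpha}{A\alpha}}\,A\alpha ,
\]
which fixes the wall and is in general oblique. Affine maps preserve the equation $G''=\kappa G'$. Hence, if $\rho$ is the composition of the successive reflections and $D\rho$ is its linear part,
\begin{equation}\label{unf}
G(S)=\rho\Bigl(G(0)+V(0)\int_0^Se^{\kappa\tau}d\tau\Bigr),\qquad V(S)=e^{\kappa S}D\rho\,V(0).
\end{equation}
By transversality, nearby values of $(G(0),y(0),S)$ give regular trajectories with the same sequence of walls, and the final state depends smoothly on these values.

We turn to the equilibria. For use in Section~\ref{s5} we let the walls recede. Every fee $f^B_{jk}$ with $j\ne k$ is raised at time $t$ by $\psi(\delta t)$, where
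\[
\psi(\tau)=L\max(\tau-s,0),\qquad L\ge0,\quad s\ge-1.
\]
The original game is the case $L=0$. Let $K(\tau)$ be the polyhedron with the raised fees. In terms of $\gamma=g-h$, equation \eqref{hjb} becomes
\begin{equation}\label{gam}
\dot\gamma+(Q+\delta E(x))\gamma+\lambda M=\delta\bigl(\kappa_\delta\gamma-F(x)\bigr),\qquad M_{ij}=\max_k\ell_{ijk},
\end{equation}
where $\ell_{ijj}=0$ and $\ell_{ijk}=\gamma_{ik}-\gamma_{ij}-\varphi_{ijk}-\psi(\delta t)$ for $k\ne j$.

We consider equilibria on $[0,T]$ with $\delta T$, $\kappa_\delta$ and $\gamma$ bounded. The bound on $\gamma$ follows from a bound on $g(T)$. Indeed, $\gamma-G^\circ$ is the value of a control problem with running reward $O(\delta)$ and positive fees, in which one may refrain from switching. Constants $C,c>0$ depend on these bounds, on $L$ and on the fixed data, but not on $\delta$, $\lambda$ or $s$.

Let $d_{jk}(t)$ be the length of a shortest path from $j$ to $k$ for the edge lengths $\varphi_{jk}+\psi(\delta t)$. By Assumption~\ref{a2}, shortest paths are simple and $d_{jj}=0$. Put
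\begin{gather*}
\Gamma_j=\max_{i,k}(\gamma_{ik}-d_{jk}),\qquad\Delta=\max_{i,j}(\Gamma_j-\gamma_{ij}),\\
Y_j=\sum_ix_{ij},\qquad z=x-\pi Y,\qquad I=\sum_i\sum_{j\ne k}J_{ijk}.
\end{gather*}
The triangle inequality gives $\Gamma(t)\in K(\delta t)$. Also $0\le\Gamma_j-\gamma_{ij}\le\Delta$ and $0\le M_{ij}\le\Delta$. Since $u_{ijj}=0$ when $M_{ij}>0$,
\begin{equation}\label{xM}
0\le\lambda\ip xM=\sum_i\sum_{j\ne k}J_{ijk}M_{ij}\le\Delta I .
\end{equation}

\begin{lemma}\label{l1}
For $0\le t\le t'\le T$,
\begin{gather}
\Delta(t)\le C\delta+Ce^{-c(T-t)}\Delta(T),\qquad|\Gamma(t)-\Gamma(t')|\le C\delta(t'-t)+\Delta(t'),\label{e1}\\
|z(t)|\le Ce^{-ct}+C\delta+C\int_0^te^{-c(t-r)}I(r)\,dr .\label{e2}
\end{gather}
Moreover, $\int_0^T(I+|z|+|\dot x|)\,dt\le C$.
\end{lemma}

\begin{proof}
Regard $\delta(E(x)\gamma+F(x)-\kappa_\delta\gamma)$ as a given running reward, of size $O(\delta)$. By \eqref{gam}, $\gamma$ is the value function of an agent whose level moves according to $Q$ and who switches at a total rate at most $\lambda$, paying $\varphi_{ijk}+\psi$.

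An agent who goes from behaviour $k$ at time $t$ to behaviour $l$ at time $t'$ pays at least $d_{kl}(t)\ge d_{kl}(t')-C\delta(t'-t)$. Dynamic programming and the triangle inequality give the first bound below. Never switching gives the second:
\begin{equation}\label{dp}
\Gamma_j(t)\le\Gamma_j(t')+C\delta(t'-t),\qquad\gamma_{ij}(t)\ge\Gamma_j(t')-\Delta(t')-C\delta(t'-t).
\end{equation}
These imply the second part of \eqref{e1}, and $\Delta(t)\le\Delta(T)+C\delta$ for $t\ge T-1$.

We improve the second bound by a Doeblin argument. Take $t'=t+1$, and evaluate $\gamma,\Gamma,\Delta,d$ at $t'$ when no time is shown. Let $(i',k)$ attain the maximum defining $\Gamma_j$, and fix a shortest path from $j$ to $k$. Let the agent start at $(i,j)$ and follow this path, switching at rate $1$ and only at levels where the effective fee is minimal. This is admissible because $\lambda\ge1$. There are finitely many such Markov chains, and in each the state $(i',k)$ is accessible. So the agent is there at time $t'$ with probability at least some constant $\epsilon_0>0$. In that event the final value less the fees is at least $\Gamma_j$. In any event the final behaviour $l$ lies on the path, so that
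\[
\Gamma_l\ge\gamma_{i'k}-d_{lk}=\Gamma_j+d_{jl}.
\]
The final value less the fees is then at least $\Gamma_l-\Delta-d_{jl}\ge\Gamma_j-\Delta$. Therefore $\gamma_{ij}(t)\ge\Gamma_j-(1-\epsilon_0)\Delta-C\delta$. With \eqref{dp} this gives $\Delta(t)\le(1-\epsilon_0)\Delta(t+1)+C\delta$, and \eqref{e1} follows by iteration.

Next, \eqref{kin} and \eqref{gam} give
\begin{equation}\label{acc}
\frac d{dt}\ip x\gamma=\ip J\gamma-\lambda\ip xM+\delta\ip{x}{\kappa_\delta\gamma-F(x)} .
\end{equation}
If $J_{ijk}>0$ and $k\neq j$, then $\gamma_{ik}-\gamma_{ij}=\varphi_{ijk}+\psi+M_{ij}$. Using \eqref{xM} and $G^\circ\in\Int K$, we get
\[
\frac d{dt}\ip{x}{\gamma-G^\circ}=\sum_i\sum_{j\ne k}J_{ijk}\bigl(\varphi_{ijk}+\psi-\ip{\alpha_{jk}}{G^\circ}\bigr)+O(\delta)\ge cI-C\delta .
\]
Hence $\int_0^TI\,dt\le C$. Finally, $\dot z=Q^\top z+O(\delta+I)$ and $\sum_iz_{ij}=0$ for each $j$. On such vectors $e^{tQ^\top}$ decays exponentially, which gives \eqref{e2} and $\int_0^T|z|\,dt\le C$. It remains to note that $|\dot x|\le C(|z|+\delta+I)$.
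\end{proof}

The reflection law will come from the quantity
\[
\mathcal H=\ip{x}{(Q+\delta E(x))\gamma+\lambda M}.
\]

\begin{lemma}\label{l2}
For almost every $t$ we have $|\mathcal H|\le C\Delta(|\dot x|+I)$ and
\begin{equation}\label{work}
\ip{\dot x}{\kappa_\delta\gamma-F(x)}=\delta^{-1}\dot{\mathcal H}+\psi'(\delta t)\,I+O(\Delta|\dot x|).
\end{equation}
\end{lemma}

\begin{proof}
The generators annihilate $\Gamma$, so $\mathcal H=\ip{\dot x-J}{\gamma-\Gamma}+\lambda\ip xM$. Together with \eqref{xM} this gives the bound.

At almost every time, $\dot M_{ij}=\dot\ell_{ijk}$ for every maximizer $k$, because $M_{ij}-\ell_{ijk}$ has a minimum there. Hence $\lambda\ip{x}{\dot M}=\ip{J}{\dot\gamma}-\delta\psi'I$. Since $E$ is linear in $x$,
\[
\dot{\mathcal H}=\ip{\dot x}{(Q+\delta E(x))\gamma+\lambda M+\dot\gamma}+\delta\ip{x}{E(\dot x)\gamma}-\delta\psi'I .
\]
Now use \eqref{gam} and $E(\dot x)\gamma=E(\dot x)(\gamma-\Gamma)=O(\Delta|\dot x|)$.
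\end{proof}

Take a sequence of such equilibria in the regime \eqref{reg}, with $\delta T\to S\in(0,\infty)$ and with $s$ convergent. We denote the limit by $s$ again, and pass to subsequences freely. By \eqref{e1} and the Arzel\`a--Ascoli argument, $\gamma(\tau/\delta)$ converges locally uniformly on $[0,S)$ to a Lipschitz path $G(\tau)\in K(\tau)$, which we extend to $S$ by continuity. If $\Delta(T)\to0$, the convergence is uniform up to the terminal time.

By Lemma~\ref{l1}, the measures $\sum_iJ_{ijk}\,dt$, transported to slow time, converge weakly to finite measures $\mu_{jk}$. Define $y$ by \eqref{y} with $y^0=\lim Y(0)$. By both lemmas, $z(\tau/\delta)$ and $\delta^{-1}\mathcal H(\tau/\delta)$ are $O(\delta)$ in $L^1(0,S')$ for each $S'<S$. So we may assume that almost every $\tau\in(0,S)$ is \emph{good}, meaning that it is not an atom of any $\mu_{jk}$ and that
\[
x(\tau/\delta)\to\pi y(\tau),\qquad\delta^{-1}\mathcal H(\tau/\delta)\to0 .
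\]
Between good times, both $\int\ip{\dot x}{\gamma}dt$ and $\int\ip J\gamma dt$ tend to $\int\ip{G}{dy}$. This is because $\gamma$ converges uniformly, $\int(|\dot x|+I)\,dt\le C$ and $\sum_i\dot x_{ij}=\sum_iJ_{ij}=\dot Y_j$.

We check (B1) and (B2) for the walls of $K(\tau)$. On a compact interval where $G$ avoids the wall $W_{jk}$, we have $\ell_{ijk}<0$ for small $\delta$, and so $J_{ijk}=0$. This is (B1). Averaging \eqref{gam} over the levels gives
\[
\delta^{-1}\dot{\bar\gamma}_j=\kappa_\delta\bar\gamma_j-\bar F_j(Y)-\delta^{-1}\lambda\bar M_j+O(\Delta+|z|).
\]
Here $\bar M_j\ge0$, and $\bar M_j$ vanishes for small $\delta$ on compact intervals where $G$ avoids $\bigcup_kW_{jk}$. Hence $G'_j\le V_j$, with equality on these intervals. By \eqref{xM}, the limit of \eqref{acc} is $d\ip yG=\ip{G}{dy}+\ip yVd\tau$. Comparison with the product rule yields $\sum_jy_j(V_j-G_j')=0$ almost everywhere. All terms are non-negative, so (B2) follows.

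\begin{lemma}\label{l3}
Let $\tau_1<\tau_2$ be good. Suppose that the game is reciprocal, or that $G$ meets at most one wall during $[\tau_1,\tau_2]$. Then
\begin{equation}\label{trap}
\kappa\int_{(\tau_1,\tau_2]}\ip{G}{dy}\ \ge\ \Bigl\langle y(\tau_2)-y(\tau_1),\ \bar F\Bigl(\frac{y(\tau_1)+y(\tau_2)}2\Bigr)\Bigr\rangle ,
\end{equation}
with equality if $L=0$ or $\tau_2<s$.
\end{lemma}

\begin{proof}
Integrate \eqref{work} from $t_1=\tau_1/\delta$ to $t_2=\tau_2/\delta$. The first and third terms on the right contribute $o(1)$. The second is non-negative, and it eventually vanishes if $L=0$ or $\tau_2<s$. So it suffices to show that $\int\ip{\dot x}{F(x)}dt$ tends to the right side of \eqref{trap}.

Put $\zeta(t)=x(t)-x(t_1)$ and $\mathcal A(a,b)=\int_{t_1}^{t_2}(\dot ab-a\dot b)\,dt$. Since $F$ is affine,
\[
\int_{t_1}^{t_2}\ip{\dot x}{F(x)}dt=\Bigl\langle\zeta(t_2),F\Bigl(\frac{x(t_1)+x(t_2)}2\Bigr)\Bigr\rangle+\frac12\sum_i\sum_{l<l'}(a^i_{ll'}-a^i_{l'l})\,\mathcal A(\zeta_{il},\zeta_{il'}).
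\]
The first term has the required limit. The sum vanishes in a reciprocal game.

Otherwise, suppose that no wall except possibly $W_{jk}$ is met. For small $\delta$, the only switches in $[t_1,t_2]$ go from $j$ to $k$. If $l\notin\{j,k\}$, the vector $(x_{il})_i$ has constant mass, starts within $o(1)$ of a multiple of $(\pi_{il})_i$, and solves the forward equation of the pressure chain up to $O(\delta)$. So $\zeta_{il}\to0$ uniformly. The form $\mathcal A$ is antisymmetric, and integration by parts gives $|\mathcal A(a,b)|\le3\sup|b|\int|\dot a|\,dt$ when $a(t_1)=0$. Hence all terms involving such an $l$ tend to zero.

Only the pair $\{j,k\}$ remains. By Assumption~\ref{a3}, either its coefficients vanish, or $j$ and $k$ have the same pressure rates. In the second case the preceding argument applies to $(x_{ij}+x_{ik})_i$, because a switch preserves the level. Then $\mathcal A(\zeta_{ij},\zeta_{ik})=\mathcal A(\zeta_{ij},\zeta_{ij}+\zeta_{ik})\to0$.
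\end{proof}

Let $\tau\in(0,S)$, let $G(\tau)$ lie on exactly one wall $W_{jk}$, and put $\mu=\mu_{jk}(\{\tau\})$. Letting good times $\tau_1\uparrow\tau$ and $\tau_2\downarrow\tau$ in \eqref{trap}, we obtain
\begin{equation}\label{refl}
\mu\,\ip{\alpha_{jk}}{V(\tau-)+V(\tau+)}\ge0,\qquad\text{with equality if $L=0$ or $\tau<s$.}
\end{equation}
For $L=0$ this is (B3). In a reciprocal game, the right side of \eqref{trap} is the increment of $\Phi(y)$, and (B1) evaluates the left side. The resulting identity extends from good times to all times by right continuity. This proves our first main result.

\begin{theorem}\label{t1}
Let Assumptions~\ref{a1}--\ref{a3} hold. Take any sequence of equilibria in the regime \eqref{reg}, with $\delta T\to S\in(0,\infty)$, arbitrary initial distributions and bounded terminal payoffs. Along a subsequence,
\[
g(\tau/\delta)\to h+G(\tau)\ \text{ locally uniformly on }[0,S),\qquad x(\tau/\delta)\to\pi y(\tau)\ \text{ almost everywhere},
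\]
where $(G,y)$ is a generalized trajectory. If the game is reciprocal, then for $0\le\tau_1<\tau_2<S$,
\begin{equation}\label{energy}
\Phi(y(\tau_2))-\Phi(y(\tau_1))=\kappa\sum_{j\ne k}\varphi_{jk}\,\mu_{jk}((\tau_1,\tau_2]).
\end{equation}
\end{theorem}

\begin{remark}
Identity \eqref{energy} also holds across corners and when behaviours die out. Properties (B1) and (B2) do not use Assumption~\ref{a3}.
\end{remark}

\section{Realization Problem}\label{s5}

We now show that every regular trajectory is approached by exact equilibria. The switching inside a collision need not be uniquely determined, so we use the Brouwer degree (see, e.g., Deimling, 1985). The idea is to remove the collisions one after another, by letting the walls recede faster than the ball can move.

Let $(G^*,y^*)$ be a regular trajectory on $[0,S]$. Let $C_0$ bound $|F|$ for $\kappa_\delta\le\kappa+1$, and put $R_0=e^{(\kappa+1)S}(|G^*(0)|+C_0S)$.

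\begin{lemma}\label{l4}
Let $(G,y)$ be a limit as constructed in Section~\ref{s4}, with horizon $S$, $G(0)=G^*(0)$ and $y^0=y^*(0)$.
\begin{itemize}
\item[(i)] If $L=0$, then $(G,y)=(G^*,y^*)$ on $[0,S)$.
\item[(ii)] If $L>2(\kappa R_0+C_0)$ and $s\in[-1,S]$, then $|G|\le R_0$ on $[0,S]$ and $G(S)\in\Int K(S)$.
\end{itemize}
\end{lemma}

\begin{proof}
In case (i) put $s=S$. We first show that the two trajectories agree before time $s$. Suppose they agree before some $\tau\in[0,s)$. If $G^*(\tau)\in\Int K$, then (B1) and (B2) extend the agreement beyond $\tau$.

Otherwise $\tau$ is a collision time of $G^*$, on a wall $W_{jk}$. If $y$ were continuous at $\tau$, it would be positive nearby. Then $G'=V$ there, and $G$ would cross the wall. So $y$ jumps, and by \eqref{refl} the jump is given by \eqref{mass}. Hence $y(\tau)=y^*(\tau)$. Just after $\tau$ the shares are positive, so $G'=V$ and $\ip{\alpha_{jk}}{G'}<0$. Thus $G$ enters $\Int K$, and the agreement extends again. This proves (i).

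As long as $G'=V$, Gronwall's inequality gives $|G|\le R_0$ and $|G'|\le\kappa R_0+C_0$. This settles (ii) when $s=S$. Let $s<S$ and $s_+=\max(s,0)$. We claim that $y(s_+)$ is positive. This is clear unless $s$ is a collision time of $G^*$. In that case the inequality in \eqref{refl} shows that the jump is at most \eqref{mass}. So $y(s)$ lies on the segment from $y^*(s-)$ to $y^*(s)$, and the claim holds.

By right continuity, $y$ stays positive for some time after $s_+$. While it does, $G'=V$ and $|G'|<L/2$. The slack in every constraint of $K(\tau)$ is then strictly increasing, and so $y$ is constant by (B1). This situation therefore persists up to time $S$.
\end{proof}

\paragraph{Smoothing.}
For $\eta\in(0,1)$, convolve the function $\max$ on $\R^B$ with a smooth even probability density supported in $[-\eta,\eta]^B$. Use the result in place of $\max$ in \eqref{gam}, and use its gradient as $(u_{ijk})_k$ in \eqref{kin}. This changes $M$ by at most $\eta$. The gradient is a probability vector carried by the $k$ with $\ell_{ijk}\ge\max_l\ell_{ijl}-2\eta$. All switching terms vanish if $\ell_{ijk}<-2\eta$ whenever $k\ne j$.

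The smoothed system preserves the simplex in $x$ and grows linearly in $\gamma$. So it has a unique forward solution from each $(x(0),\gamma(0))$, continuous in the data and in $s$. Fix $\delta$, $\delta_{dis}$ and $\lambda$, and let $\eta\to0$. Bounded solutions have subsequences along which $(x,\gamma)$ converges uniformly and $u$ converges weakly$^*$. The inequality $\sum_ku_{ijk}(\max_l\ell_{ijl}-\ell_{ijk})\le2\eta$ passes to the limit, so the limits are exact equilibria.

We use three homotopies of equations for the initial data of the smoothed system. Each is posed on a bounded open set, defined by strict inequalities on the solution. Call an exact equilibrium a \emph{candidate} if it satisfies the equations of the homotopy and the weak form of these inequalities. In each case we show that, along any sequence of candidates in the regime \eqref{reg}, the inequalities hold strictly in the limit. Hence all candidates satisfy them strictly once $\delta$ and $|\kappa_\delta-\kappa|$ are small, whatever $\lambda\ge1$ is. By the compactness just noted, the smoothed equations then have no zero on the boundary for small $\eta$, and their degree is constant along the homotopy.

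\paragraph{Receding walls.}
Fix $x(0)=x^0$ with shares $y^*(0)$, and let $T=S/\delta$. Put $R=R_0+C_0S+1$. Choose $L$ larger than both $2(\kappa R_0+C_0)$ and $2R+\max|\varphi_{ijk}|+2$. For $s\in[-1,S]$, consider the $nm$ equations
\begin{equation}\label{h1}
\bar\gamma(0)-G^*(0)=0,\qquad\gamma^\perp(T)=0
\end{equation}
for the unknown $\gamma(0)$, on the set where
\begin{equation}\label{dom}
\max_{0\le t\le T}|\gamma(t)|<R,\qquad\bar\gamma(T)\in\Int K(S).
\end{equation}
A candidate has $\Delta(T)=0$, so its payoffs converge uniformly up to the terminal time. By Lemma~\ref{l4}(ii), both conditions in \eqref{dom} are strict in the limit. The degree is therefore independent of $s$.

At $s=-1$ the fees are so high that the first condition in \eqref{dom} implies the second and makes all switching terms vanish. In the system without switching, $x$ does not depend on $\gamma$, and \eqref{h1} is affine in $\gamma(0)$. Its solutions with $\gamma^\perp(T)=0$ are
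\[
\gamma(t)=e^{-\delta_{dis}(T-t)}\bar\gamma(T)+\gamma^0(t),
\]
where $\gamma^0$ is the solution with zero terminal value, and $|\gamma^0|\le C_0S$. Exactly one of them satisfies \eqref{h1}, and it has $|\gamma|\le R_0+C_0S<R$. So the degree is $\pm1$. It is then $\pm1$ also at $s=S$, which is the original game. From now on the walls are at rest.

\paragraph{Prescribed terminal payoff.}
By \eqref{unf}, with $y(0)=y^*(0)$ fixed, the billiard map $G(0)\mapsto G(S)$ is affine near $G^*(0)$. Its linear part $\Lambda=e^{\kappa S}D\rho$ is invertible. For $\theta\in[0,1]$ consider
\begin{equation}\label{h2}
(1-\theta)\Lambda\bigl(\bar\gamma(0)-G^*(0)\bigr)+\theta\bigl(\bar\gamma(T)-G^*(S)\bigr)=0,\qquad\gamma^\perp(T)=0 .
\end{equation}
The domain is given by \eqref{dom} and $|\bar\gamma(0)-G^*(0)|<\varepsilon$, with $\varepsilon$ small. At $\theta=0$ the degree is $\pm1$, by excision. By Lemma~\ref{l4}(i), a limit of candidates is the regular trajectory issued from some $(G(0),y^*(0))$ with $|G(0)-G^*(0)|\le\varepsilon$. In the limit, \eqref{h2} reads $\Lambda(G(0)-G^*(0))=0$. So the limit is $(G^*,y^*)$, for which all the inequalities are strict.

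Hence the smoothed system has a zero at $\theta=1$. Letting $\eta\to0$ gives an exact equilibrium with $g(T)=h+G^*(S)$. These equilibria are candidates, so they converge to $(G^*,y^*)$.

\paragraph{Periodic conditions.}
Write $\omega=(G,y)$, and let $\mathcal B_\tau$ be the billiard flow. Suppose that $\omega^*=(G^*(0),y^*(0))$ is fixed by $\mathcal B_S$ and that there is at least one collision. The direction $X=(V(0),0)\neq0$ of the flow is then fixed by $D\mathcal B_S(\omega^*)$. We call the trajectory \emph{non-degenerate} if the eigenvalue $1$ is algebraically simple. In that case the map
\[
(\omega,\hat S)\mapsto\bigl(\mathcal B_{\hat S}(\omega)-\omega,\ \ip{X}{\omega-\omega^*}\bigr)
\]
has an invertible derivative $\hat\Lambda$ at $(\omega^*,S)$.

Take $x(0)$, $\gamma(0)$ and $\hat S=\delta T$ as unknowns. Put $\Omega(t)=(\bar\gamma(t),Y(t))$ and $\chi=(\Omega(0)-\omega^*,\hat S-S)$. Consider the $2nm$ equations
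\begin{equation}\label{h3}
\begin{gathered}
z(0)=\theta z(T),\qquad\gamma^\perp(T)=\theta\gamma^\perp(0),\\
(1-\theta)\hat\Lambda\chi+\theta\bigl(\Omega(T)-\Omega(0),\ \ip{X}{\Omega(0)-\omega^*}\bigr)=0 .
\end{gathered}
\end{equation}
The domain is given by \eqref{dom}, $|\chi|<\varepsilon$ and $|z(0)|<\varepsilon$. For small $\varepsilon$ it keeps $x(0)$ inside the simplex. At $\theta=0$, after applying $\hat\Lambda^{-1}$, the equations say $x(0)=\pi y^*(0)$, $\hat S=S$ and \eqref{h1}. By the reduction property, the degree is $\pm1$.

Along a sequence of candidates, \eqref{e1} gives $\Delta(0)\to0$. Hence $\gamma^\perp(0)\to0$, then $\gamma^\perp(T)\to0$, and then $\Delta(T)\to0$ because $\bar\gamma(T)\in K$. By Lemma~\ref{l4}(i), the limit is the regular trajectory issued from $\lim\Omega(0)$. It ends in $\Int K$, so there is no switching on a final interval of length $c/\delta$. Thus $\Omega(T)$ tends to its final state, and $z(T)\to0$ by \eqref{e2}. Then also $z(0)\to0$. The last equation in \eqref{h3} becomes $\hat\Lambda\chi+O(|\chi|^2)=0$, which forces $\chi=0$ if $\varepsilon$ is small. So all the inequalities are strict in the limit. At $\theta=1$ we obtain, as before, an exact equilibrium with $x(T)=x(0)$ and $\gamma(T)=\gamma(0)$.

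In both constructions there is eventually no switching near any time that is not a collision time, so \eqref{e2} gives pointwise convergence of $x$ there. We have proved our second main result.

\begin{theorem}\label{t2}
Let Assumptions~\ref{a1}--\ref{a3} hold, let $\kappa\ge0$, and let $(G^*,y^*)$ be a regular trajectory on $[0,S]$. There is $\delta_0>0$ such that the following hold for $\delta<\delta_0$, $|\kappa_\delta-\kappa|<\delta_0$ and every $\lambda\ge1$.
\begin{itemize}
\item[(a)] For every $x^0$ with shares $y^*(0)$, there is an equilibrium on $[0,S/\delta]$ with initial distribution $x^0$ and terminal payoff $h+G^*(S)$.
\item[(b)] If the trajectory is periodic with period $S$ and non-degenerate, there is a periodic equilibrium with period $(S+o(1))/\delta$.
\end{itemize}
In both cases the equilibria can be chosen so that, in the regime \eqref{reg}, $g(\tau/\delta)\to h+G^*(\tau)$ uniformly on $[0,S]$, and $x(\tau/\delta)\to\pi y^*(\tau)$ at every $\tau\in(0,S)$ other than the collision times.
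\end{theorem}

\section{Turnpike Problem}\label{s6}

Identity \eqref{energy} separates the regimes ID$_2$ and ID$_3$ for reciprocal games. If $\kappa=0$, then $\Phi(y)$ is constant along every limit of equilibria. Suppose, for example, that $A$ is positive definite on vectors with zero sum, and that all behaviours earn the same at some $y^\circ\in\Sigma$. Then $\Phi(y)-\Phi(y^\circ)=\frac12\ip{y-y^\circ}{A(y-y^\circ)}$. After a possible jump at time zero, the population stays at a constant distance from $y^\circ$ in this metric. If instead $\kappa>0$, then on any interval $(\tau_1,\tau_2]$,
\[
\sum_{j\ne k}\bigl(\varphi_{jk}-\ip{\alpha_{jk}}{G^\circ}\bigr)\mu_{jk}((\tau_1,\tau_2])=\Bigl[\kappa^{-1}\Phi(y)-\ip{G^\circ}{y}\Bigr]_{\tau_1}^{\tau_2}.
\]
So the total mass that switches after time zero is at most $C(1+1/\kappa)$, with $C$ independent of $S$.

We next ask which billiards occur. Any matrix $A$, any $\bar v$ and any positive $\varphi_{jk}$ come from a game with any number $n\ge2$ of levels. Take $\beta\ge\max A_{jk}$, set all admissible pressure rates and all fines equal to $1$, and put
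\begin{equation}\label{real}
w^0=0,\quad v_{ij}=\bar v_j+\beta,\quad f^B_{jk}=\varphi_{jk},\quad q^{+k}_{ij}=0,\quad q^{-k}_{ij}=\frac{n^2(\beta-A_{jk})}{n-1}\ \ (i\ge2).
\end{equation}
Then $h=0$ and $\pi_{ij}=1/n$, and the averaged payoff on $\Sigma$ is $\bar v+Ay$. Assumptions~\ref{a1}--\ref{a3} hold, and so does detailed balance. The game is reciprocal if $A$ is symmetric.

Let $\kappa=0$. Given points $p_1,\dots,p_m\in\R^d$, take $A_{jk}=\ip{p_j}{p_k}$ and $\bar v=-Ay^\circ$, with $y^\circ$ uniform. We look for trajectories of the form $G_j=\ip{p_j}{\xi}$ with $\xi\in\R^d$. The equation $G'=V$ holds if
\begin{equation}\label{vel}
\xi'=-\sum_k(y_k-y^\circ_k)\,p_k ,
\end{equation}
and the constraints read $\ip{p_k-p_j}{\xi}\le\varphi_{jk}$. By \eqref{mass}, a collision with the wall of normal $\nu=p_k-p_j$ changes $\xi'$ by $-2\ip{\nu}{\xi'}\nu/\ip\nu\nu$. This is the Euclidean mirror law.

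Let $\Pi=\{\xi:\ip{\nu_r}{\xi}\le b_r\text{ for all }r\}$ be a convex polytope with the origin in its interior and one inequality per facet. Call a finite segment of a billiard orbit in $\Pi$ \emph{proper} if it starts and ends in the interior and avoids all faces of codimension at least two.

If $\Pi$ is a simplex, take $m=d+1$ and rescale the inequalities so that $\sum_r\nu_r=0$. Choose points with $p_{r+1}-p_r=\nu_r$ and set $\varphi_{r,r+1}=b_r$, with indices modulo $m$. Make the other fees so large that their walls miss $\Pi$. The points $p_r$ are affinely independent, so \eqref{vel} is an affine bijection between $\{\sum_ky_k=1\}$ and the velocities. The shares are positive whenever the speed is below some $\sigma_0>0$. Every proper segment with such a speed is thus a regular trajectory.

If $\Pi$ is any polytope with $m-1$ facets, take $p_r=\nu_r$ and $\varphi_{mr}=b_r$ for $r<m$, take $p_m=0$, and make the other fees large. Run a given proper segment at speed $\sigma$. Since the $\nu_r$ span $\R^d$, we can satisfy \eqref{vel} initially with $y(0)=y^\circ+O(\sigma)$. Each of the finitely many collisions moves a mass $O(\sigma)$. So the trajectory is regular for small $\sigma$.

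Finally, Kerckhoff et al.\ (1986) proved that the billiard flow is ergodic, for area times uniform angle, in a dense $G_\delta$ set of triangles. In such a triangle, almost every orbit avoids the vertices and has equidistributed velocity, by Birkhoff's theorem. Take proper segments of one such orbit with durations $S_l\to\infty$, and apply Theorem~\ref{t2}(a) to each of them with $\delta_l$ small enough. Applying the same theorem to the two preceding constructions, we arrive at the following.

\begin{theorem}\label{t3}
Let $n\ge2$, and consider the regime \eqref{reg} with $\kappa=0$, for instance ID$_3$.
\begin{itemize}
\item[(a)] For every simplex $\Pi\subset\R^d$ there are a game with $d+1$ behaviours and $\sigma_0>0$ such that every proper segment $\xi$ of speed less than $\sigma_0$ is a limit of exact equilibria. The payoffs $g_{ij}(\tau/\delta)$ tend to $\ip{p_j}{\xi(\tau)}$, and the limiting shares satisfy \eqref{vel}.
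\item[(b)] For every convex polytope with $m-1$ facets there is a game with $m$ behaviours in which the same holds for each proper segment, provided that it is run slowly enough.
\item[(c)] If $\Pi$ is a triangle with ergodic billiard flow and $0<\sigma<\sigma_0$, the game in (a) has a sequence of equilibria, with $\delta T\to\infty$, whose shares equidistribute on an ellipse. More precisely, the distribution of $Y(t)$ for $t$ uniform in $[0,T]$ converges weakly to the measure that corresponds, under \eqref{vel}, to the uniform measure on the circle of velocities of length $\sigma$.
\end{itemize}
\end{theorem}

\begin{remark}
A recent preprint (OpenAI, 2026) states that every triangle with an angle incommensurable with $\pi$ has an ergodic billiard flow. Part (c) would then apply to all these triangles. We do not use this result.
\end{remark}

Theorem~\ref{t3} concerns the limit $\delta\to0$. Without reciprocity, the turnpike can also fail for a fixed $\delta$ on the infinite horizon. Let $\kappa>0$ and $m=3$, with indices modulo $3$, and take
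\begin{equation}\label{rps}
\bar F_j(y)=2\kappa\,(2y_j+y_{j-1}-y_{j+1}),\qquad\varphi_{j,j+1}=1,\qquad\varphi_{j+1,j}=3 .
\end{equation}
This is a rock-paper-scissors game with a reward for conformity. Since $\sum_j\bar F_j=4\kappa$, we may keep $\sum_jG_j=4$. Put $U_j=G_{j+1}-G_j$. The table is the triangle $U_j\le1$, $\sum_jU_j=0$. On it $-U_j\le2$, so the reverse walls are empty.

For $y=(\frac23,\frac16,\frac16)$, free flight reads $U'=\kappa(U+(1,2,-3))$. One solution is
\[
U(\tau)=(e^{\kappa\tau}-1,\ e^{\kappa\tau}-2,\ 3-2e^{\kappa\tau}).
\]
It runs through the interior from $(0,-1,1)$ to $(1,0,-1)$, which it reaches when $e^{\kappa\tau}=2$. There it meets $W_{12}$ with $U_1'=2\kappa$. As $\ip{\alpha_{12}}{A\alpha_{12}}=8\kappa$, formula \eqref{mass} gives $\mu=\frac12$, and the shares become $(\frac16,\frac23,\frac16)$. The new state is the cyclic shift of the initial one. Starting the clock between two collisions, we get a regular periodic trajectory with $e^{\kappa S}=8$.

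To check non-degeneracy, note that $\ip{\zeta}{A\zeta}=4\kappa\ip\zeta\zeta$. So $G$ and the class of $V$ modulo constants are coordinates on the state space. Adding a constant to $G$ gives an eigenvector of $D\mathcal B_S$ with eigenvalue $8$. Modulo this direction, \eqref{unf} shows that $D\mathcal B_S$ is block triangular. Its blocks are $D\rho$ and $8D\rho$, acting on $\R^3$ modulo constants. On that plane $D\rho$ is a product of three reflections, so its determinant is $-1$. By periodicity, $V(0)$ is an eigenvector with eigenvalue $\frac18$, so the other eigenvalue is $-8$. The eigenvalues of $D\mathcal B_S$ are therefore $8,\frac18,-8,1,-64$, and $1$ is simple.

By the implicit function theorem, a non-degenerate periodic trajectory persists under small changes of $A$ and $\varphi$. Changing the interaction rates and fees in \eqref{real} slightly preserves Assumptions~\ref{a1}--\ref{a3}. Theorem~\ref{t2}(b) now gives our last result.

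\begin{theorem}\label{t4}
Let $\kappa>0$ and $n\ge2$, and consider the game defined by \eqref{real} and \eqref{rps}, with $\delta_{dis}=\kappa\,\delta_{int}$. For all sufficiently small $\delta_{int}$ and every $\lambda\ge1$ it has a periodic equilibrium with period $(3\log2+o(1))/\delta_{dis}$. In every period, the share of each behaviour takes values $\frac16+o(1)$ and $\frac23+o(1)$. Periodic equilibria with non-constant shares also exist for all sufficiently close interaction rates and fees, once $\delta_{int}$ is small enough.
\end{theorem}

The payoff of such an equilibrium is bounded, so it is the value of the discounted problem on $[0,\infty)$. Its restrictions to $[0,T]$ have a fixed initial distribution and bounded terminal payoffs. As $T\to\infty$, they spend a fixed fraction of the time away from any given distribution. So no stationary solution is a turnpike for them.

\section{Discussion}\label{s7}

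When the behaviours are tied up to the order of the interaction, the stationary solutions of the unperturbed game form a phase space, and the time-dependent equilibria move through it as a billiard. Each component of the model has its own role. The decision fees, corrected by the pressure, give the table. The binary interaction gives the velocity and the directions of reflection. The discount rate gives the acceleration. With three behaviours, the limit dynamics already includes the billiard in every triangle, so a complete account of its long-time behaviour would include one of triangular billiards.

Several cases remain open. Without Assumption~\ref{a3} the table and the free flight are the same, but the sum of areas in Lemma~\ref{l3} need not vanish, and we do not determine the reflection law. We do not decide which trajectories with corner collisions, extinct behaviours or an initial jump are limits of equilibria. The regime ID$_1$, where $\delta_{dis}\gg\delta_{int}$, is not covered. Finally, Theorem~\ref{t3}(c) lets the horizon grow while $\delta$ tends to zero, and we do not know whether a single game with fixed $\delta$ has equidistributed equilibria.

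\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Benci, V. and Giannoni, F. (1989). Periodic bounce trajectories with a low number of bounce points. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 6.
\item Bertucci, C. (2020). Fokker--Planck equations of jumping particles and mean field games of impulse control. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 37. arXiv:1803.06126.
\item Buttazzo, G. and Percivale, D. (1983). On the approximation of the elastic bounce problem on Riemannian manifolds. \emph{J. Differential Equations} 47.
\item Cardaliaguet, P., Lasry, J.-M., Lions, P.-L. and Porretta, A. (2012). Long time average of mean field games. \emph{Netw. Heterog. Media} 7.
\item Cesaroni, A. and Cirant, M. (2021). Brake orbits and heteroclinic connections for first order mean field games. \emph{Trans. Amer. Math. Soc.} 374. arXiv:1912.05874.
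\item Cirant, M. (2019). On the existence of oscillating solutions in non-monotone mean-field games. \emph{J. Differential Equations} 266.
\item Cirant, M. and Porretta, A. (2021). Long time behavior and turnpike solutions in mildly non-monotone mean field games. \emph{ESAIM Control Optim. Calc. Var.} 27.
\item Dai Pra, P., Sartori, E. and Tolotti, M. (2019). Climb on the bandwagon: consensus and periodicity in a lifetime utility model with strategic interactions. \emph{Dyn. Games Appl.} 9. arXiv:1804.07469.
\item Deimling, K. (1985). \emph{Nonlinear Functional Analysis}. Springer.
\item Gomes, D. A., Mohr, J. and Souza, R. R. (2013). Continuous time finite state mean field games. \emph{Appl. Math. Optim.} 68. arXiv:1203.3173.
\item Hofbauer, J. and Sorger, G. (1999). Perfect foresight and equilibrium selection in symmetric potential games. \emph{J. Econom. Theory} 85.
\item Katsikas, S. and Kolokoltsov, V. (2018). Evolutionary, mean-field and pressure-resistance game modelling of networks security. arXiv preprint, August 2018.
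\item Kerckhoff, S., Masur, H. and Smillie, J. (1986). Ergodicity of billiard flows and quadratic differentials. \emph{Ann. of Math.} 124.
\item Kolokoltsov, V. N. and Bensoussan, A. (2016). Mean-field-game model for botnet defense in cyber-security. \emph{Appl. Math. Optim.} 74.
\item Kolokoltsov, V. N. and Malafeyev, O. A. (2017). Mean-field-game model of corruption. \emph{Dyn. Games Appl.} 7.
\item Kolokoltsov, V. N. and Malafeyev, O. A. (2018). Corruption and botnet defense: a mean field game approach. \emph{Internat. J. Game Theory} 47. arXiv:1607.07350.
\item Krugman, P. (1991). History versus expectations. \emph{Quart. J. Econ.} 106.
\item Masoero, M. (2019). On the long time convergence of potential MFG. \emph{NoDEA Nonlinear Differential Equations Appl.} 26.
\item Matsui, A. and Matsuyama, K. (1995). An approach to equilibrium selection. \emph{J. Econom. Theory} 65.
\item OpenAI (2026). Ergodicity of triangular billiards with an irrational angle. Preprint, github.com/openai/math.
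\item Ostrovski, G. and van Strien, S. (2011). Piecewise linear Hamiltonian flows associated to zero-sum games: transition combinatorics and questions on ergodicity. \emph{Regul. Chaotic Dyn.} 16. arXiv:1011.2018.
\end{list}

\end{document}
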